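# Multistep Heavy-Ball Method for Accelerated Smooth Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heavy-ball method with several constant momentum terms is analyzed for smooth strongly convex functions with condition number $\kappa$. With one momentum term, it is known that no tuning improves on the order-$\kappa$ complexity of gradient descent. It is shown that, with two terms, the best worst-case linear rate is $1-(c_\star+o(1))\kappa^{-3/5}$, where $c_\star=(128/27)^{1/5}$. Three terms give full acceleration: replacing the displacement $x_n-x_{n-1}$ by $(x_n-x_{n-3})/3$ yields Nesterov's guarantee up to an absolute constant factor. Furthermore, as the number of terms grows, the rate constant approaches the limit for all first-order methods geometrically. Past iterates alone therefore suffice for acceleration, and the least number of momentum terms that achieves it is three.

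## 1 Introduction

Momentum is part of most optimizers used in machine learning. Its two classical forms are the heavy-ball method (Polyak, 1964) and Nesterov's method (Nesterov, 2004). On quadratic functions with condition number $\kappa$, both reduce the number of iterations from order $\kappa$ to order $\sqrt\kappa$.

The two methods behave differently on general smooth strongly convex functions. Nesterov's method keeps its rate. Polyak's tuning can cycle (Lessard et al., 2016), and no other constant tuning accelerates (Goujaud et al., 2025; Hernanz, 2026). The difference is commonly attributed to the extrapolated gradient in Nesterov's method, which amounts to a correction by the difference of two gradients (Shi et al., 2022).

This paper determines what can be achieved without that correction. Table 1 compares the known and new rates, where $m$ is the number of momentum terms.

**Table 1.** Best worst-case rate $\rho$ for the distance to the minimizer, as $\kappa\to\infty$.

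| Algorithm | $1-\rho$ |
|---|---|
| Gradient descent, $m=0$ | $(2+o(1))\,\kappa^{-1}$ |
| Heavy ball, $m=1$ (Hernanz, 2026) | $(8+o(1))\,\kappa^{-1}$ |
| $m=2$ (Theorem 1) | $((128/27)^{1/5}+o(1))\,\kappa^{-3/5}$ |
| $m\ge3$ (Theorem 2) | $\Theta(\kappa^{-1/2})$ |
| Large $m$ (Proposition 3) | at least $(1-5\cdot2^{-m})\,\kappa^{-1/2}$ |
| Any deterministic first-order method (Drori and Taylor, 2022) | at most $\kappa^{-1/2}$ |

### 1.1 Motivation

The heavy-ball method is the case $m=1$ of the following scheme.

> **Algorithm 1** Multistep heavy-ball method
>
> **Require:** $\alpha\in\mathbb R$, $(\beta_1,\dots,\beta_m)\in\mathbb R^m$, $x_0\in\mathbb R^d$
>
> 1. Set $x_{-1}=\dots=x_{-m}:=x_0$.
> 2. For $n=0,1,\dots$, set
> $$x_{n+1}:=x_n-\alpha\nabla f(x_n)+\sum_{j=1}^m\beta_j\,(x_{n+1-j}-x_{n-j}).$$

Multistep schemes go back to Polyak (1964). Their convergence has been studied for nonconvex optimization (Liang et al., 2016) and fixed-point problems (Combettes and Glaudin, 2017). The version with equal weights is used in federated learning (Zaccone et al., 2025).

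Quadratic functions cannot reveal a worst-case benefit of $m\ge2$, since $m=1$ is already optimal for them. Beyond quadratics, to our knowledge, neither a global complexity $o(\kappa)$ nor an extension of the non-acceleration theorem was known for any $m\ge2$.

Our first question is whether Algorithm 1 can accelerate at all. The second is how many momentum terms it needs, and what the best rate is with fewer. The third is which weights produce acceleration.

### 1.2 Contribution

We determine the order of the optimal rate for every $m\ge2$.

For $m=2$, we find both the exponent $3/5$ and the exact leading constant (Theorem 1). The lower bound covers all real parameters, including negative ones, and holds for runs started at rest.

For $m=3$, an explicit tuning with equal positive weights has the convergence guarantee of Nesterov's method (Theorem 2). Longer memory brings the rate constant arbitrarily close to the optimal one (Proposition 3).

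For fixed nonnegative weights $\pi_j$, the sign of $\sum_j j(j-2)\pi_j$ separates complexity $\sqrt\kappa$ from complexity $\kappa$ (Proposition 4).

### 1.3 Related work

The closest results concern $m=1$. Goujaud et al. (2025) rule out acceleration using cycles on regular polygons. Hernanz (2026) obtains the sharp constant using planar spirals, and Fotopoulos et al. (2026) treat dimension one. Time-varying parameters are studied by Ma and Zhang (2026) and He and Zhang (2026), initialization by Liu et al. (2026), and other discretizations of the heavy-ball dynamics by Pasechnyuk-Vilensky and Takáč (2026).

Our lower bound extends the cycles and spirals to a superposition of spirals over a band of frequencies. The superposition prevents the trajectory from returning close to itself, which yields the sharp constant for $m=2$. We pass from a trajectory to a function by convex interpolation (Taylor et al., 2017). Related uses of several frequencies and of higher dimensions appear in absolute stability theory (Zhang et al., 2022; Kharitenko and Scherer, 2023).

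Our upper bounds use the weighted off-by-one inequality of Lessard et al. (2016) in frequency-domain form (Boczar et al., 2015). The root placement in Proposition 3 follows the triple momentum method (Van Scoy et al., 2018). The method in Theorem 1 can be written as ordinary momentum applied to the scaled conjugate gradient direction $G_n=(1+\gamma)\nabla f(x_n)-\delta G_{n-1}$ of Sato et al. (2024). They analyze this direction for stochastic optimization with $\delta\le1/2$, whereas our tuning has $\delta\to1$.

Section 2 states the problem, Section 3 presents the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Mathematical Preliminaries

### 2.1 Notation and definitions

Let $0<\mu<L$, $\kappa:=L/\mu$, and $\ell:=L-\mu$. The class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient on Euclidean spaces of any finite dimension. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$.

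We associate three polynomials with Algorithm 1:
$$Q(w):=1-\sum_{j=1}^m\beta_jw^j,\qquad D_\lambda(w):=(1-w)Q(w)+\alpha\lambda w,\qquad \chi_\lambda(z):=z^{m+1}D_\lambda(1/z).$$
Every real polynomial $D$ of degree at most $m+1$ with $D(0)=1$ equals $D_\mu$ for some tuning, namely
$$\alpha=\frac{D(1)}{\mu},\qquad Q(w)=\frac{D(w)-D(1)w}{1-w}.\tag{1}$$

### 2.2 Assumption and problem

**Assumption 2.1.** The function $f$ belongs to $\mathcal F_{\mu,L}$ with $\kappa\ge2$. Its minimizer is $x^\star$ and its minimum value is $f^\star$.

The performance measure of a tuning is its worst-case rate
$$\mathcal R:=\limsup_{n\to\infty}\ \sup_{f\in\mathcal F_{\mu,L},\ x_0\ne x^\star}\left(\frac{\|x_n-x^\star\|}{\|x_0-x^\star\|}\right)^{1/n}.$$

**Problem 2.1.** For each $m$, determine the behavior as $\kappa\to\infty$ of
$$\rho_m(\kappa):=\inf\{\mathcal R:\ \alpha,\beta_1,\dots,\beta_m\in\mathbb R\}.$$

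We use the following result of Drori and Taylor (2022). For every $n$ and every deterministic first-order method making $n$ oracle calls, there are $f\in\mathcal F_{\mu,L}$ and $x_0\neq x^\star$ such that $\|x_n-x^\star\|\ge(1-\kappa^{-1/2})^n\|x_0-x^\star\|$. Hence every tuning satisfies
$$\mathcal R\ge1-\kappa^{-1/2}.\tag{2}$$

## 3 Convergence Analyses of Algorithm 1

### 3.1 Outline of our results

The following picture is informal and is not used in the proofs. When the momentum weights sum to nearly one, $Q(w)\approx(1-w)q(w)$ for a polynomial $q$. Average the recent iterates with the coefficients of $q$. This average follows an ordinary heavy-ball recursion, but the gradient is evaluated at $x_n$, which is about $q'(1)/q(1)$ steps ahead of it. The threshold for acceleration turns out to be a lead of half a step.

Three equal weights give a lead of $2/3$. For $m=2$, we have $q(w)=1+\delta w$ with $|\delta|<1$, so the lead $\delta/(1+\delta)$ is always below $1/2$.

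One can approach the threshold by taking $\epsilon=1-\delta$ small. Stability on quadratics then forces $\alpha L=O(\epsilon)$, which limits $1-\mathcal R$ to order $\sqrt{\epsilon/\kappa}$. The remaining shortfall in the lead limits it to order $1/(\epsilon^2\kappa)$. The two limits meet at $\kappa^{-3/5}$.

### 3.2 Our detailed results

We begin with two momentum terms. The proof is in Appendix A.3.

**Theorem 1.** *We have*
$$\lim_{\kappa\to\infty}\kappa^{3/5}\bigl(1-\rho_2(\kappa)\bigr)=c_\star:=\left(\frac{128}{27}\right)^{1/5}\approx1.365.$$
*Specifically, fix $c\in(0,c_\star)$, put $\rho:=1-c\kappa^{-3/5}$ and $\delta:=1-(16(1-\rho))^{1/3}$, and take*
$$\alpha:=\frac{(1-\rho)(1-\rho^3)(1+\delta\rho)}{\mu},\qquad\beta_1:=\rho+\rho^3-\delta\rho-1+\alpha\mu,\qquad\beta_2:=\delta\rho^5.$$
*For all sufficiently large $\kappa$, this tuning has $\mathcal R\le\rho$. It reaches $\|x_n-x^\star\|\le\varepsilon\|x_0-x^\star\|$ within $O(\kappa^{3/5}\log(\kappa/\varepsilon))$ iterations for every $\varepsilon\in(0,1)$.*

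A third term gives full acceleration. The proof is in Appendix A.4.

**Theorem 2.** *Suppose that Assumption 2.1 holds, and let $\nu:=1-\kappa^{-1/2}$. The instance*
$$x_{n+1}=x_n-\frac{3+2\nu+\nu^2}{3L}\,\nabla f(x_n)+\frac{\nu^4}{3}\,(x_n-x_{n-3})$$
*of Algorithm 1 satisfies, for an absolute constant $C$ and all $n\ge0$,*
$$f(x_n)-f^\star\le CL\left(1-\frac1{\sqrt\kappa}\right)^n\|x_0-x^\star\|^2.$$
*Consequently, $1-\rho_m(\kappa)=\Theta(\kappa^{-1/2})$ for every $m\ge3$.*

The next two propositions are proved in Appendix A.5. The first shows that longer memory closes the gap to (2).

**Proposition 3.** *There is an absolute constant $m_0$ such that, for each $m\ge m_0$ and all sufficiently large $\kappa$,*
$$1-5\cdot2^{-m}\le\sqrt\kappa\,\bigl(1-\rho_m(\kappa)\bigr)\le1.$$

**Proposition 4.** *Fix a probability vector $(\pi_1,\dots,\pi_m)$ with $\pi_1>0$. Let $\rho_\pi(\kappa)$ be the infimum of $\mathcal R$ over $\alpha\in\mathbb R$ and $\beta_j=\beta\pi_j$ with $\beta\in[0,1]$. Then*
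$$1-\rho_\pi(\kappa)=\begin{cases}\Theta(\kappa^{-1/2})&\text{if }\sum_jj(j-2)\pi_j>0,\\[2pt] \Theta(\kappa^{-1})&\text{if }\sum_jj(j-2)\pi_j<0.\end{cases}$$
*In particular, the momentum $\beta(x_n-x_{n-m})/m$ can be tuned to accelerate if and only if $m\ge3$.*

## 4 Conclusion

With one, two, and three constant momentum terms, the heavy-ball method has optimal complexity of order $\kappa$, $\kappa^{3/5}$, and $\kappa^{1/2}$, respectively. Acceleration thus does not require an extrapolated gradient or an explicit gradient difference. Measuring the momentum over three steps is enough.

We have not determined the exact constant for a fixed $m\ge3$ or the equality case of Proposition 4. Our sharp lower bound also lets the dimension depend on $\kappa$, so the constant in a fixed dimension remains open.

## Appendix A

We translate $f$ so that $x^\star=0$ and $f^\star=0$. Consider the formal series $X:=\sum_{n\ge0}x_nw^n$ and $U:=\sum_{n\ge0}(x_{n+1}-x_n)w^n$. Algorithm 1 gives $QU=-\alpha\sum_n\nabla f(x_n)w^n$ and $(1-w)X=x_0+wU$. Hence, for every $\lambda$,
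$$D_\lambda X=Qx_0-\alpha w\sum_{n\ge0}\bigl(\nabla f(x_n)-\lambda x_n\bigr)w^n.\tag{3}$$

### A.1 Lemmas

**Lemma 5.** *Suppose that $\mathcal R<1$. Then, for every $\lambda\in[\mu,L]$, the roots of $\chi_\lambda$ have modulus at most $\mathcal R$. Moreover, $\alpha>0$ and $|Q(1)|\le(2m+1)\alpha\mu/(1-\mathcal R)$.*

*Proof.* We have $\alpha\ne0$, since otherwise the iterates are constant. For $f(x)=\lambda x^2/2$, (3) gives $X=x_0Q/D_\lambda$. The polynomials $Q$ and $D_\lambda$ have no common root, because $Q(0)=1$. Thus $D_\lambda$ has no root in $|w|<1/\mathcal R$, which is the first claim.

Let $z_i$ be the roots of the monic polynomial $\chi_\mu$. The other claims follow from
$$\alpha\mu=\chi_\mu(1)=\prod_i(1-z_i)>0,\qquad Q(1)+m\alpha\mu=\chi_\mu'(1)=\alpha\mu\sum_i\frac1{1-z_i}.\qquad\blacksquare$$

**Lemma 6.** *Let $F$ be a rational function whose only pole in $|W|\le1$ is a simple pole at $1$, with $(1-W)F(W)\to A>0$ as $W\to1$. If $\operatorname{Re}F\ge c_0$ on the rest of the unit circle, then*
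$$\operatorname{Re}F(W)\ge c_0+\frac A2\,\frac{1-|W|^2}{|1-W|^2}\qquad(|W|<1).$$

*Proof.* The function $F-\frac A2\frac{1+W}{1-W}$ is analytic on the closed disc and has the same real part as $F$ on the circle. Apply the minimum principle. $\blacksquare$

For the next lemma, let $h:=f-\frac\mu2\|\cdot\|^2$ and define
$$b_n:=\nabla h(x_n),\qquad\psi_n:=h(x_n)-\frac{\|b_n\|^2}{2\ell},\qquad B_N:=\sum_{n=0}^Nb_nw^n.$$
For $\nu\in(0,1)$, define
$$\Phi_\nu:=(1-\nu w)\frac{D_L}{D_\mu}=(1-\nu w)\left(1+\frac{\alpha\ell w}{D_\mu}\right),\qquad\Psi_\nu:=(1-\nu w)\frac Q{D_\mu}.$$
We write $\oint$ for the average over the circle $|w|=1/\rho$, and $\|\cdot\|_\rho$ for the corresponding $L^2$ norm. By (3),
$$x_N\text{ is the coefficient of }w^N\text{ in }(Qx_0-\alpha wB_N)/D_\mu.\tag{4}$$

**Lemma 7.** *Let $\sqrt\nu\le\rho<1$, and suppose that $D_\mu$ has no root in $|w|\le1/\rho$. Then, for every $N\ge0$, we have $\psi_N\ge0$ and*
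$$\rho^{-2N}\psi_N+\frac1\ell\oint\operatorname{Re}\Phi_\nu\,\|B_N\|^2\le\Bigl(\max_{|w|=1/\rho}|\Psi_\nu|\Bigr)\|x_0\|\,\|B_N\|_\rho.$$

*Proof.* The function $h$ is convex and $\ell$-smooth, so (Nesterov, 2004, Theorem 2.1.5)
$$h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\tfrac1{2\ell}\|\nabla h(x)-\nabla h(y)\|^2.$$
With $a_n:=x_n-b_n/\ell$, this reads $\psi_i\ge\psi_j+\langle b_j,a_i-a_j\rangle$. The indices may also equal $\star$, where $a_\star=b_\star=0$ and $\psi_\star=0$. Taking $j=\star$ gives $\psi_i\ge0$.

Now take $j=n$, and combine $i=n-1$ and $i=\star$ with weights $\nu$ and $1-\nu$. Reading the index $-1$ as $\star$, we obtain
$$\psi_n-\nu\psi_{n-1}\le\langle b_n,a_n-\nu a_{n-1}\rangle\qquad(n\ge0).$$
Multiply by $\rho^{-2n}$ and sum over $n\le N$. The left side is at least $\rho^{-2N}\psi_N$, because $\nu\le\rho^2$. By (3), for $n\le N$, the vector $a_n-\nu a_{n-1}$ is the coefficient of $w^n$ in $\Psi_\nu x_0-\Phi_\nu B_N/\ell$. Parseval's identity and the Cauchy–Schwarz inequality finish the proof. $\blacksquare$

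The last lemma turns an arbitrary trajectory into one started at rest.

**Lemma 8.** *Let $\alpha\ne0$, $\rho\in(0,1)$, and $\mu<\mu'<L'<L$. Let $g\in\mathcal F_{\mu',L'}$ have minimizer $0$. Suppose that $(y_n)_{n\in\mathbb Z}$ satisfies the recursion of Algorithm 1 for $g$, with $\|y_n\|=\rho^n\|y_0\|>0$. Then $\mathcal R\ge\rho$.*

*Proof.* We may assume $\mathcal R<1$. Let $t_n$ be the iterates of Algorithm 1 for the scalar function $\lambda t^2/2$, with $t_0=1$. Each $t_n$ is a polynomial in $\lambda$ of degree exactly $n$. We can therefore choose $\lambda\in(\mu',L')$ so that the $t_n$ are distinct and nonzero. They tend to $0$.

The sequence $y_{\max\{n,0\}}$ starts at rest. It satisfies the recursion with $\nabla g(y_n)$ replaced by $\nabla g(y_n)+v_n$, for suitable vectors $v_n$ that vanish when $n\ge m$.

Choose a smooth compactly supported map $V$ that equals $v_n$ near each $t_n$ and vanishes near $0$. This is possible because $t_0,\dots,t_{m-1}$ are isolated in $\{t_n\}\cup\{0\}$. Choose also a smooth compactly supported function $\varphi(y)$ equal to $1$ near $0$. For $\tau>0$, set
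$$f(y,t):=\tau^2g(y/\tau)+\tfrac\lambda2t^2+\tau\varphi(y)\langle V(t),y\rangle.$$
The last term has Hessian $O(\tau)$ uniformly, so $f\in\mathcal F_{\mu,L}$ for small $\tau$. We have $\nabla f(0,0)=0$. For small $\tau$, we also have
$$\nabla f(\tau y_n,t_n)=\bigl(\tau\nabla g(y_n)+\tau v_n,\ \lambda t_n\bigr)\qquad(n\ge0).$$
Thus Algorithm 1, started at $(\tau y_0,1)$, generates $(\tau y_n,t_n)$. This point has norm at least $\tau\rho^n\|y_0\|$. $\blacksquare$

### A.2 Theorems

The first theorem gives upper bounds on $\mathcal R$.

**Theorem 9.** *Let $\kappa\ge2$, $\rho_0\in(0,1)$, and $\nu:=\rho_0^2$. Suppose that $D_\mu\ne0$ and $\operatorname{Re}\Phi_\nu\ge0$ throughout $|w|<1/\rho_0$. Then, for $0<\tau\le(1-\rho_0)/2$ and all $N\ge0$,*
$$\|x_N\|\le27\,\tau^{-6}(\rho_0+\tau)^N\|x_0\|.$$
*In particular, $\mathcal R\le\rho_0$.*

*Proof.* Put $\rho:=\rho_0+\tau$ and let $|w|=1/\rho$. Since $\Phi_\nu(0)=1$, the Harnack–Carathéodory inequalities give
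$$\frac\tau2\le\frac{\rho-\rho_0}{\rho+\rho_0}\le\operatorname{Re}\Phi_\nu\le|\Phi_\nu|\le\frac{\rho+\rho_0}{\rho-\rho_0}\le\frac2\tau.$$
We also have $2\tau\le|1-\nu w|\le2$ and $|1-w|\ge\tau$. Hence $|\alpha\ell w/D_\mu|\le2\tau^{-2}$.

From $(1-w)Q/D_\mu=1-\alpha\mu w/D_\mu$ and $\mu\le\ell$, we get $|Q/D_\mu|\le3\tau^{-3}$ and $|\Psi_\nu|\le6\tau^{-3}$. Lemma 7 then yields $\|B_N\|_\rho\le12\ell\tau^{-4}\|x_0\|$. By (4),
$$\rho^{-N}\|x_N\|\le(3\tau^{-3}+24\tau^{-6})\|x_0\|.\qquad\blacksquare$$

The second theorem gives lower bounds. For $\alpha\ne0$ and $\kappa>3$, define
$$\zeta(z):=-\frac{(z-1)Q(1/z)}\alpha,\qquad\omega(z):=\frac{\zeta(z)-2\mu}{L-\mu-\zeta(z)}.$$
The sequence $z^n$ in $\mathbb C=\mathbb R^2$ satisfies the recursion of Algorithm 1 if the gradient at $z^n$ is $\zeta(z)z^n$.

**Theorem 10.** *For every $k\in(0,1)$ and $\Delta\in(0,1]$, there is $\epsilon_0=\epsilon_0(k,\Delta)>0$ with the following property. Let $0<\vartheta\le\epsilon_0$ and $0<r\le\epsilon_0\vartheta^2$. Suppose that, for all $\theta\in[\vartheta,(1+\Delta)\vartheta]$, the number $\omega(e^{-r+i\theta})$ is finite and nonzero, and that $\phi:=-\arg\omega(e^{-r+i\theta})$ satisfies*
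$$-\frac\theta4\le\phi\le\frac\theta2+\frac{kr}\theta.\tag{5}$$
*Then $\mathcal R\ge e^{-r}$.*

*Proof.* Put $\rho:=e^{-r}$ and $p:=(3+k)/4$, so that $k<2p-1<1$. For an integer $M$ chosen below, let $\theta_l:=\vartheta(1+\Delta l/M)$, $l=1,\dots,M$. Write $z_l:=\rho e^{i\theta_l}$, $\omega_l:=\omega(z_l)$, and $\phi_l:=-\arg\omega_l$. For small $\epsilon_0$, we have $-\theta_l/4\le\phi_l\le3\theta_l/4$ and $\operatorname{Re}\omega_l>0$.

*Step 1: a trigonometric inequality.* We claim that, for all $j\in\mathbb Z$,
$$C_j:=\frac1M\sum_{l=1}^M\frac{\cos(j\theta_l+\phi_l)}{\cos\phi_l}\ \le\ H_j:=p\rho^j+(1-p)\rho^{-j}.\tag{6}$$
Equality holds for $j=0$. For the other indices, we use
$$H_j\ge1-(2p-1)rj,\qquad H_j\ge(1-p)e^{r|j|},$$
and the identity
$$\frac{\cos(j\theta+\phi)}{\cos\phi}=1-\frac{2\sin(j\theta/2)\sin(j\theta/2+\phi)}{\cos\phi}.\tag{7}$$

First let $j=-1$. By (5), the expression (7) is at most $1+kr/\cos\phi$. For small $\epsilon_0$, this is at most $1+(2p-1)r\le H_{-1}$.

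Next let $j\notin\{0,-1\}$ and $|j|\le1/\vartheta$. Both sine arguments in (7) have the sign of $j$ and modulus at most $\pi/2$. The second has modulus at least $|j|\theta/8$. Using $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we obtain
$$C_j\le1-j^2\vartheta^2/20\le1-r|j|\le H_j.$$

Finally let $|j|>1/\vartheta$. Since $|\tan\phi_l|\le2\vartheta$,
$$C_j\le\frac1M\sum_l\cos(j\theta_l)+2\vartheta\le2.$$
Only indices with $H_j<2$ need to be checked. They form a finite set independent of $M$. By convergence of Riemann sums, we can choose $M$ so that, on this set,
$$C_j\le T(\vartheta|j|)+3\vartheta,\qquad T(y):=\left|\frac{\sin(\Delta y/2)}{\Delta y/2}\right|.$$
Choose $Y=Y(k,\Delta)$ such that $T\le(1-p)/2$ on $[Y,\infty)$. If $\vartheta|j|\ge Y$, then $C_j\le1-p\le H_j$ for small $\epsilon_0$. If $1<\vartheta|j|<Y$, then
$$C_j\le\sup_{y\ge1}T(y)+3\epsilon_0,\qquad H_j\ge1-\epsilon_0Y.$$
The supremum is less than $1$, so (6) again holds for small $\epsilon_0$.

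*Step 2: interpolation.* Regard $\mathbb C^M$ as a real Euclidean space. For $n\in\mathbb Z$, define
$$a_n:=\left(\frac{z_l^n}{\sqrt{M\operatorname{Re}\omega_l}}\right)_{l=1}^M,\qquad b_n:=\left(\frac{\omega_lz_l^n}{\sqrt{M\operatorname{Re}\omega_l}}\right)_{l=1}^M.$$
Then $\langle b_n,a_{n+j}\rangle=\rho^{2n+j}C_j$. Thus (6) is equivalent to
$$p\rho^{2(n+j)}\ge p\rho^{2n}+\langle b_n,a_{n+j}-a_n\rangle.$$
It follows that
$$\psi(a):=\sup_{n\in\mathbb Z}\bigl\{p\rho^{2n}+\langle b_n,a-a_n\rangle\bigr\}$$
is a closed proper convex function with $b_n\in\partial\psi(a_n)$. Its Moreau envelope $\hat\psi(y):=\min_a\{\psi(a)+\frac12\|y-a\|^2\}$ is convex and $1$-smooth. At $y_n:=a_n+b_n$, it has gradient $b_n$.

Set $g:=\mu\|\cdot\|^2+(L-3\mu)\hat\psi\in\mathcal F_{2\mu,L-\mu}$. Since $\omega/(1+\omega)=(\zeta-2\mu)/(L-3\mu)$, the $l$th coordinate of $\nabla g(y_n)$ is $\zeta(z_l)$ times that of $y_n$. Hence $(y_n)$ satisfies the recursion for $g$, and $\|y_n\|=\rho^n\|y_0\|>0$. Letting $n\to\infty$ shows that $\nabla g(0)=0$. Lemma 8 applies. $\blacksquare$

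### A.3 Proof of Theorem 1

**Upper bound on the rate.** Write $r:=1-\rho$, $\epsilon:=1-\delta=(16r)^{1/3}$, and $W:=\rho w$. The stated parameters give
$$D_\mu(w)=(1-W)(1-\rho^2W)(1+\delta W).$$
Indeed, both sides have the same coefficients of $1$, $w$, and $w^3$, and the same value at $w=1$.

Put $b:=\alpha\ell/\rho$. Since $b\sim6\kappa r^2$,
$$\frac b{4\epsilon}\to k:=(c/c_\star)^{5/3}\in(0,1).\tag{8}$$
A partial fraction expansion gives
$$\Phi_{\rho^2}=1-\rho W+\frac b{1+\rho}\bigl(F_1+\rho F_{\rho^2}\bigr),\qquad F_\tau:=\frac W{(1-\tau W)(1+\delta W)}.$$
Let $|W|=1$ and $t:=1-\operatorname{Re}W\in(0,2]$. Put $J:=|1+\delta W|^2=\epsilon^2+2\delta(2-t)$. For $\tau\in(0,1]$, direct calculation shows that
$$J\operatorname{Re}F_\tau=\frac{(1-\tau)(2-\epsilon-t)-\epsilon\tau t}{(1-\tau)^2+2\tau t}\ge-\frac\epsilon2+\frac{(1-\tau)(2-\epsilon-t)}{(1-\tau)^2+2\tau t}.$$
Therefore
$$J\operatorname{Re}\Phi_{\rho^2}\ge\rho tJ-\frac{b\epsilon}2+\frac{b\rho r\,(2-\epsilon-t)}{(1-\rho^2)^2+2\rho^2t}.\tag{9}$$

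If $t\le\epsilon$, the right side of (9) is at least
$$(1-O(\epsilon))\left(4(t+2r^2)+\frac{br}{t+2r^2}\right)-8r^2-\frac{b\epsilon}2.$$
The sum in parentheses is at least $4\sqrt{br}$. By (8), the whole expression is at least $(2\sqrt k-2k+o(1))\epsilon^2>0$.

If $\epsilon\le t\le2$, concavity of $tJ$ gives $tJ\ge2\epsilon^2$. The last term of (9) is negative only when $t>2-\epsilon$, and there it is $O(\epsilon^5)$. Hence the right side is at least $(2-2k+o(1))\epsilon^2>0$.

Lemma 6 now shows that $\operatorname{Re}\Phi_{\rho^2}\ge0$ in $|w|<1/\rho$ for large $\kappa$. Theorem 9 gives $\mathcal R\le\rho$. Its bound with $\tau=r/2$ gives the iteration count.

**Lower bound on the rate.** Fix $c>0$. Suppose that, along a sequence $\kappa\to\infty$, there are tunings with $m=2$ and $\mathcal R<1-r$, where $r:=c\kappa^{-3/5}$. We show that $c\le c_\star$. Define
$$u:=\kappa^{-1/5},\qquad\sigma:=\alpha L,\qquad\gamma:=Q(1),\qquad\eta:=Q(-1)=2-2\beta_2-\gamma,\qquad\Lambda:=\frac{1+\beta_2}2.$$
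Thus $r=cu^3$ and $\alpha\mu=\sigma u^5$.

*Step 1: constraints from quadratics.* Here
$$\chi_\lambda(z)=(z-1)(z^2-\beta_1z-\beta_2)+\alpha\lambda z^2.$$
By Lemma 5, its roots have modulus less than $1-r$. In particular, $|\chi_\lambda(0)|<1$ and $\chi_L(-1)<0$. Together with the other conclusions of that lemma, this gives
$$|\beta_2|<1,\qquad0<\sigma<2\eta,\qquad\gamma=O(\sigma u^2).$$
It follows that $\sigma<8+O(\sigma u^2)$, so $\sigma=O(1)$.

Vieta's formulas for the roots $z_i$ of $\chi_L$ give
$$0<\prod_{i<j}(1-z_iz_j)=(1+\beta_2)\gamma+\beta_2\sigma.$$
Hence $\beta_2\ge-O(u^2)$, and therefore
$$\tfrac12-o(1)\le\Lambda\le1,\qquad\eta\le2+o(1).\tag{10}$$

For the roots $z_i$ of $\chi_\mu$,
$$2\Lambda+\gamma+\alpha\mu=\tfrac12\chi_\mu''(1)=\alpha\mu\sum_{i<j}\frac1{(1-z_i)(1-z_j)}=O(\sigma/u).$$
Thus $u=O(\sigma)$ and $u=O(\eta)$. Finally, $\chi_\mu(1-r)>0$ implies
$$\alpha\mu>r\bigl(\gamma-(2-\beta_1)r\bigr).\tag{11}$$

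*Step 2: the phase of $\omega$.* Consider frequencies with $\theta^2\asymp\sigma u$. All estimates below are uniform when $\theta^2/(\sigma u)$ stays in a compact subset of $(0,\infty)$. By Step 1,
$$\theta\to0,\qquad r/\theta^2=O(u),\qquad\gamma/\theta^2=O(u).$$
Let $z=e^\xi$ with $\xi=-r+i\theta$. The identity
$$zQ(1/z)=(z-z^{-1})-\tfrac\eta2(1-z^{-1})+\tfrac\gamma2(1+z^{-1})$$
gives the factorization
$$\alpha\zeta=e^{-\xi/2}\cdot\Bigl(-4\sinh\tfrac\xi2\,\sinh\xi\Bigr)\cdot\Bigl(\Lambda+\tfrac\eta4\tanh\tfrac\xi2+\tfrac\gamma4\coth\tfrac\xi2\Bigr).$$

The first factor has argument $-\theta/2$. The second is $2(\theta+ir)^2$ times a real power series in $\xi^2$ with constant term $1$. Its argument is therefore $2\arctan(r/\theta)+O(r\theta)=(2+o(1))r/\theta$. The third factor has real part $\Lambda+o(1)$ and imaginary part
$$(1+o(1))\frac{\eta\theta}8-(1+o(1))\frac\gamma{2\theta}.$$
Consequently,
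$$-\frac{\arg\zeta}\theta=\frac12-\frac\eta{8\Lambda}+\frac{\gamma/(2\Lambda)-2r}{\theta^2}+o(\eta),\qquad\frac{|\zeta|}L=(2+o(1))\frac{\Lambda\theta^2}\sigma\asymp u.$$
In particular, $\mu/|\zeta|=O(u^4)$. Hence
$$\arg\omega=\arg\zeta+\arg\Bigl(1-\frac{2\mu}\zeta\Bigr)-\arg\Bigl(1-\frac\zeta{L-\mu}\Bigr)=\Bigl(1+\frac{|\zeta|}L+o(u)\Bigr)\arg\zeta.$$
For $\phi=-\arg\omega$, we obtain
$$\frac\phi\theta=\frac12-\frac\eta{8\Lambda}+\frac{\gamma/(2\Lambda)-2r}{\theta^2}+\frac{\Lambda\theta^2}\sigma+o(\eta).\tag{12}$$

*Step 3: conclusion.* Suppose that $\eta/u\to\infty$ along a subsequence. Then (12) becomes $\phi/\theta=\frac12-\frac\eta{8\Lambda}+o(\eta)$. By (10), this eventually lies in $[-1/4,1/2]$ for all $\theta\in[\sqrt{\sigma u},2\sqrt{\sigma u}]$. Theorem 10 gives $\mathcal R\ge e^{-r}>1-r$, a contradiction.

We may thus pass to a subsequence on which
$$\sigma/u\to S,\qquad\eta/u\to E,\qquad\gamma/u^3\to\Gamma,\qquad0<S\le2E<\infty.$$
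Along it, $\beta_2\to1$, $\beta_1\to0$, and $\Lambda\to1$. Fix $k\in(0,1)$ and write $\theta^2=xu^2$. By (12),
$$\frac1u\left(\frac\phi\theta-\frac12-\frac{kr}{\theta^2}\right)\to-\frac E8+\frac{\Gamma/2-(2+k)c}x+\frac xS,$$
locally uniformly in $x>0$.

If this limit were negative for some $x$, then (5) would eventually hold on a band of fixed relative width. Theorem 10 would again give a contradiction. The limit is therefore nonnegative. Taking $x=SE/16$ and letting $k\uparrow1$ gives
$$\frac\Gamma2-3c\ge\frac{SE^2}{256}\ge\frac{S^3}{1024}.$$
The limit of (11) is $S\ge c(\Gamma-2c)$. Combining these inequalities and applying the arithmetic–geometric mean inequality, we get
$$1\ge\frac{2c^2}S+\frac{2c^2}S+\frac{cS^2}{512}\ge3\left(\frac{c^5}{128}\right)^{1/3}.$$
Thus $c^5\le128/27$. $\blacksquare$

### A.4 Proof of Theorem 2

Put $s:=1-\nu=\kappa^{-1/2}$, $W:=\nu w$, and
$$P(W):=(1-W)(3+2W+W^2)=3-W-W^2-W^3.$$
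We have $\beta_1=\beta_2=\beta_3=\nu^4/3$ and $3\alpha\mu=3-4\nu+\nu^4$. Hence
$$3D_\mu=3-4W+W^4=(1-W)P(W),\qquad\Phi_\nu=1-W+\frac{KW}{P(W)},$$
where $K:=3\alpha\ell/\nu=6+\nu(1-\nu^2)\in[6,32/5]$. The two roots of $3+2W+W^2$ have modulus $\sqrt3$.

*Step 1: positivity.* Let $|W|=1$, $W\ne1$, and $y:=-\operatorname{Re}W$. Then
$$\operatorname{Re}\bigl(\overline WP\bigr)=-2y(1+y),\qquad|P|^2=2(1+y)(8-16y+12y^2).$$
It follows that
$$\operatorname{Re}\Phi_\nu=1+y-\frac{Ky}{8-16y+12y^2}.$$
This expression is positive for $y\in[-1,0]$. For $y\in[0,1]$, its numerator over the common positive denominator is at least
$$12y^3-4y^2-\tfrac{72}5y+8=2\left(y-\tfrac34\right)^2(6y+7)+\frac{5-6y}{40}.$$
The last term is positive when $y<5/6$. When $5/6\le y\le1$, the first term is at least $1/6$ and the last is at least $-1/40$.

By compactness in $(y,K)$, the real part is bounded below by an absolute constant $c_0>0$. Set $\rho:=\sqrt\nu$. The circle $|w|=1/\rho$ is the circle $|W|=\rho$, and on it Lemma 6 with $A=K/6\ge1$ gives
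$$\operatorname{Re}\Phi_\nu\ge c_0+\frac s{2|1-W|^2}.\tag{13}$$

*Step 2: the error bound.* Below, $C$ denotes absolute constants. On the same circle,
$$|3Q-P|=\bigl|(1-\nu^3)W+(1-\nu^2)W^2+(1-\nu)W^3\bigr|\le6s,\qquad|P|\ge(1-\rho)(\sqrt3-1)^2\ge\frac s4.$$
Thus $|\Psi_\nu|=|3Q/P|\le25$. Lemma 7 and (13) first give $\|B_N\|_\rho\le C\ell\|x_0\|$. Substituting this back into Lemma 7 gives
$$\psi_N\le C\ell\nu^N\|x_0\|^2,\qquad\left\|\frac{B_N}{1-W}\right\|_\rho\le\frac{C\ell\|x_0\|}{\sqrt s}.$$
We also have $\|b_N\|\le\rho^N\|B_N\|_\rho\le C\ell\rho^N\|x_0\|$.

By (4), $x_N$ is the coefficient of $w^N$ in $Z/(1-W)$, where
$$Z:=\Psi_\nu x_0-\frac{3\alpha w}{3+2W+W^2}\cdot\frac{B_N}{1-W}.$$
Since $\alpha\ell\le2$ and $|w|\le2$, we have $\|Z\|_\rho\le C\|x_0\|/\sqrt s$. Moreover, $\|(1-W)^{-1}\|_\rho=1/\sqrt s$. Cauchy's formula and the Cauchy–Schwarz inequality yield $\|x_N\|\le C\rho^N\|x_0\|/s$. Because $\mu/s^2=L$,
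$$f(x_N)=\psi_N+\frac{\|b_N\|^2}{2\ell}+\frac\mu2\|x_N\|^2\le CL\nu^N\|x_0\|^2.$$
The bound on $\|x_N\|$ shows that $\mathcal R\le\sqrt\nu$. Together with (2), this proves the last assertion. $\blacksquare$

### A.5 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* The upper inequality is (2). For the lower one, set
$$\tau:=\tfrac13+2^{-m},\qquad c:=\sqrt{\frac{1-\tau}{2\tau}},\qquad\rho:=1-\frac c{\sqrt\kappa},\qquad q(W):=\sum_{j=0}^{m-1}(\tau W)^j.$$
Then $c\ge c^2\ge1-5\cdot2^{-m}$. With $W:=\rho w$, use (1) to choose $D_\mu=(1-\rho W)(1-W)q(W)$. This gives
$$\Phi_{\rho^2}=1-\rho+\rho\left(1-W+\frac{bW}{(1-W)q(W)}\right),\qquad b:=\frac{\alpha\ell}{\rho^2}.$$
As $\kappa\to\infty$, we have $b\to2c^2q(1)<1/\tau$.

Write $W/q(W)=W(1-\tau W)+H(W)$, where
$$H(W):=W(1-\tau W)\frac{(\tau W)^m}{1-(\tau W)^m}.$$
We have $H(1)\ge0$ and $\max_{|W|\le1}|H'|=O(m\tau^m)$. For $|W|=1$ and $t:=1-\operatorname{Re}W>0$,
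$$\operatorname{Re}\frac{W(1-\tau W)}{1-W}=\frac{3\tau-1}2-\tau t,\qquad\operatorname{Re}\frac{H(W)}{1-W}\ge\frac{H(1)}2-\max_{|W|\le1}|H'|.$$
Hence the expression in parentheses in $\Phi_{\rho^2}$ has real part at least
$$(1-b\tau)t+b\left(\tfrac32\,2^{-m}-O(m\tau^m)\right).$$
This is nonnegative for $m\ge m_0$ and large $\kappa$. The roots of $q$ have modulus $1/\tau>1$, so Lemma 6 and Theorem 9 give $\mathcal R\le\rho$. $\blacksquare$

*Proof of Proposition 4.* Let $\Pi(W):=\sum_j\pi_jW^j$ and $q(W):=(1-\Pi(W))/(1-W)$. Since $\pi_1>0$, the polynomial $q$ has no root in $|W|\le1$. The number $\tau:=q'(1)/q(1)\ge0$ satisfies
$$\tau-\frac12=\frac{\sum_jj(j-2)\pi_j}{2\sum_jj\pi_j}.$$

*Case $\tau>1/2$.* Let $\nu:=1-c/\sqrt\kappa$ for a small constant $c>0$, and let $w_0:=1/\nu$. Choose
$$\beta:=\frac1{\Pi(w_0)+w_0(w_0-1)\Pi'(w_0)}\in(0,1),\qquad\alpha\mu:=\beta(w_0-1)^2\Pi'(w_0).$$
These choices make $D_\mu(w)/w$ and its derivative vanish at $w_0$. Thus, with $W:=\nu w$, we have $D_\mu=(1-W)^2q_\nu(W)$, where $q_\nu\to q$ coefficientwise as $\kappa\to\infty$. Moreover,
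$$\Phi_\nu=1-W+\frac{\alpha\ell}\nu\cdot\frac W{(1-W)q_\nu(W)},\qquad\frac{\alpha\ell}\nu\to c^2q(1).$$
On the unit circle,
$$\operatorname{Re}\frac W{(1-W)q_\nu(W)}=-\frac1{2q_\nu(1)}+\operatorname{Re}\left[W\,\frac{1/q_\nu(W)-1/q_\nu(1)}{1-W}\right].$$
The right side converges uniformly to a continuous function whose value at $W=1$ is $(\tau-1/2)/q(1)>0$. It is therefore nonnegative on a fixed arc around $1$ and uniformly bounded elsewhere. Off that arc, $\operatorname{Re}(1-W)$ is bounded away from zero.

For small $c$ and large $\kappa$, it follows that $\operatorname{Re}\Phi_\nu\ge0$ on the circle. Lemma 6 and Theorem 9 give $\mathcal R\le\sqrt\nu$. The matching bound is (2).

*Case $\tau<1/2$.* Gradient descent, obtained with $\beta=0$, gives $1-\rho_\pi\ge1/\kappa$. Suppose that some sequence of tunings has $\kappa(1-\mathcal R)\to\infty$.

By Lemma 5, the coefficients of $\chi_L$ are bounded, so $\alpha L=O(1)$. The same lemma gives $1-\beta=Q(1)=o(\alpha L)$. We can therefore choose $\vartheta$ and then $r>0$ such that
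$$1-\beta+\alpha\mu=o(\vartheta^2),\qquad\vartheta^2=o(\alpha L),\qquad r=o(\vartheta^2),\qquad e^{-r}>\mathcal R.$$
For $\theta\in[\vartheta,2\vartheta]$ and $\xi=-r+i\theta$,
$$\alpha\zeta(e^\xi)=-4\sinh^2\tfrac\xi2\left(\beta q(e^{-\xi})+\frac{1-\beta}{1-e^{-\xi}}\right).$$
Hence $\arg\zeta=-(\tau+o(1))\theta$ and $|\zeta|\asymp\theta^2/\alpha$. In particular, $\mu/|\zeta|\to0$ and $|\zeta|/L\to0$, so $\phi=(\tau+o(1))\theta$. Since $0\le\tau<1/2$, condition (5) holds for large $\kappa$. Theorem 10 gives $\mathcal R\ge e^{-r}$, a contradiction.

For equal weights, $\sum_{j=1}^mj(j-2)=m(m+1)(2m-5)/6$. This is negative for $m\le2$ and positive for $m\ge3$. $\blacksquare$
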